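# Server Allocation with Delayed State Observation: The Price of Delay and the Threshold for Speculative Grants

Claude

*Autonomous unpublished manuscript*

**Abstract**—A single server is shared by $N$ queues with Poisson arrivals and linear holding costs. The load is $1-\epsilon$, and backlog reports reach the server $D$ slots late. The server may grant slots only to reported packets, or it may speculate on packets not yet reported. We ask how much the delay adds to the minimum average cost, and when speculation lowers this price. We give a formula for the price and an index policy that attains it. Both results are exact to first order when the value of the formula is large compared with $\sqrt D$ and $\epsilon D$, provided that cost ratios are bounded and the load of the costlier queues is bounded away from one. For identical queues with $N\to\infty$, $\epsilon\to0$ and $D\sim\gamma N\ln\min\{N,1/\epsilon\}$, speculation lowers the price to first order if and only if $\gamma>1$. With equal costs we also bound the price of the greedy index policy of Ehsan and Liu, and show that it is asymptotically optimal throughout this transition.

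**Index Terms**—Server allocation, delayed state observation, index policy, heavy traffic, safety stock, phase transition.

## I. INTRODUCTION

A scheduler that is far from its users must assign the channel on the basis of old reports. Consider $N$ queues that share a slotted channel, with $D$ slots between a backlog report and the first allocation that can use it. The cautious rule, known as *request–grant*, serves a packet only after it has been reported. This adds $D$ slots to the delay of every packet. The scheduler can instead speculate, granting slots to packets that have probably arrived in the meantime. A wrong guess wastes a slot that another queue might have used.

This choice arises in satellite uplinks and long-reach optical access networks, where a round trip spans many packet transmissions. In this paper we ask how much of the round trip the best scheduler can recover. We call the increase in optimal cost caused by the delay the *price of delay*.

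The closest work is that of Ehsan and Liu [1]–[3], whose model we use. In [1] reports are one slot old, and a greedy index policy is shown to be optimal for discounted cost when the indices are sufficiently separated. Frames of several slots are treated in [3]. Particular protocols mixing requested and unrequested grants are evaluated in [4], and [5] bounds the delay of infinite-population random access with a long propagation time. Routing with delayed information is studied in [6]–[8]. Our model is also related to lost-sales inventory with a lead time. There, base-stock policies are asymptotically optimal for large penalties [9], and constant orders for long lead times [10], [11]. Logarithmic safety stocks are familiar from heavy-traffic scheduling [12].

To our knowledge, the optimal cost of the allocation problem has not been determined as a joint function of the delay, the load and the number of queues. It does not follow from the single-item inventory results, because the queues are coupled through the channel and the harm done by a wasted slot depends on the total backlog.

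We determine the price, with its leading constant, for unequal rates and costs in the regime of Definition 2 below. For identical queues with unit costs, let $N,D\to\infty$, $\epsilon\to0$ and $\epsilon^2D/N\to0$. The price is then asymptotic to
$$D\,\phi\!\left(\frac ND\ln\min\Big\{N,\frac1\epsilon\sqrt{\frac ND}\Big\}\right),$$
where $\phi$ is explicit, $\phi(y)=1$ exactly when $y\ge1$, and $\phi(y)\sim\sqrt{2y}$ as $y\to0$. In particular, suppose that $\epsilon\sqrt{ND}\le1$. No policy recovers a fixed fraction of the round trip until $D$ passes the coupon-collector time $N\ln N$. For much longer delays the price is asymptotic to $\sqrt{2ND\ln N}$.

Section II formulates the problem. Section III gives a lower bound for all policies, and Section IV an index policy that meets it. Section V treats specific systems, and Section VI concludes. Longer proofs are in the appendices.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

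### A. Problem Formulation

The vector of backlogs starts at $\mathbf b_0=\mathbf 0$ and evolves as
$$\mathbf b_{t+1}=[\mathbf b_t-\mathbf x_t]^++\mathbf a_t .$$
Here $\mathbf a_t$ is the vector of arrivals, and $\mathbf x_t$ is the unit vector indicating the queue that is granted slot $t$. A policy chooses $\mathbf x_t$, possibly at random, from the reports $\mathbf b_s$, $s\le t-D$, and its own earlier decisions. We take $D\ge1$. The case $D=1$ gives the dynamics of [1]. The cost of a policy $\pi$ is
$$J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\sum_ic_ib_{i,t}.$$
Let $J_0$ be the optimal cost when $\mathbf b_t$ is observed without delay. The *price* of $\pi$ is $\Delta^\pi=J^\pi-J_0$, and $\Delta^*=\inf_\pi\Delta^\pi$.

A policy is *asymptotically optimal* along a sequence of systems if $\Delta^\pi/\Delta^*\to1$. This implies the same property for the total cost. With unit costs, request–grant postpones every departure of the undelayed system by $D$ slots. Its price is therefore $D$ times the load, and filling its unused slots can only reduce this.

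### B. Assumptions

1. The $a_{i,t}$ are independent Poisson variables with means $\lambda_i>0$, and $\rho=\sum_i\lambda_i=1-\epsilon<1$.
2. The costs satisfy $\min_ic_i=1$ and $\max_ic_i\le\bar c$.
3. The set $H=\{i:c_i>1\}$ has load $\sum_{i\in H}\lambda_i\le1-\delta$, where $\delta>0$.

The numbers $\bar c$ and $\delta$ are fixed throughout. The letter $C$ denotes a positive constant that depends only on them and may change from line to line.

### C. Notations

- $u_{i,t}=x_{i,t}\mathbf 1\{b_{i,t}=0\}$ indicates that slot $t$ is *wasted* on queue $i$.
- $B_t$, $a_t$ and $u_t$ are the sums over $i$ of $b_{i,t}$, $a_{i,t}$ and $u_{i,t}$.
- $A_{i,t}=\sum_{s=t-D}^{t-1}a_{i,s}$ counts unreported arrivals. Its mean is $\mu_i=\lambda_iD$.
- $U_{i,t}=\sum_{s=t-D}^{t-1}u_{i,s}$, and $U_t=\sum_iU_{i,t}$.
- $k_{i,t}=\sum_{s=t-D}^{t-1}x_{i,s}-b_{i,t-D}$ is the *exposure* of queue $i$, the number of grants in excess of its reported backlog.
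- $\mathcal F_t=\sigma(\mathbf x_s,\mathbf b_{s-D}:s\le t)$. The arrivals from slot $t-D$ on are independent of $\mathcal F_t$.

The dynamics give
$$b_{i,t}=A_{i,t}-k_{i,t}+U_{i,t},\qquad \sum_ik_{i,t}=D-B_{t-D}.\tag{1}$$
For $D=1$, $[-k_{i,t}]^+$ is the deterministic backlog of [1].

*Remark 1:* We work in steady state. If $J^\pi<\infty$, shift $(\mathbf b,\mathbf x,\mathbf a)$ by a time uniform on $\{0,\dots,T-1\}$. These laws are tight, and we call any limit point as $T\to\infty$ a *stationary regime* of $\pi$. It is a stationary process on $\mathbb Z$ with the dynamics and independence stated above. If $\pi$ is a fixed function of $(\mathbf b_{t-D},\mathbf x_{t-D},\dots,\mathbf x_{t-1})$, the regime obeys the same rule. Its mean cost is at most $J^\pi$, by Fatou's lemma. If $\sup_tEB_t^3<\infty$, uniform integrability gives a regime with mean cost exactly $J^\pi$ and $EB_t^2<\infty$.

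## III. A LOWER BOUND ON THE PRICE OF DELAY

We first express the cost through the backlog present when a slot is wasted. We then show that waste is unavoidable when backlogs are small.

### A. Decomposing the Cost

Let $Q$ have the stationary law of the chain $Q_{t+1}=[Q_t-1]^++a_t$, so that $EQ=(1-\epsilon^2)/(2\epsilon)$. Without delay, a work-conserving policy minimizes the total backlog. Giving priority to $H$ keeps the mean backlog of $H$ below $1/(2\delta)$. Hence $EQ\le J_0\le EQ+C$, and $J_0=EQ$ when costs are equal.

**Lemma 1:** In any stationary regime, $Eu_t=\epsilon$. Let $V$ be independent of $Q$ and have the law of $B_t$ given $u_t=1$. Then $B_t$ has the law of $Q+V$, and so
$$E\sum_ic_ib_{i,t}=EQ+EV+\sum_i(c_i-1)Eb_{i,t}.\tag{2}$$
Moreover, for $v\ge1$,
$$\mathbb P(Q\le v)\ge\tfrac13\min\{1,\epsilon v\},\qquad \mathbb P(B_t\le v)\le18\epsilon v.\tag{3}$$

The decomposition is a discrete-time form of that of Fuhrmann and Cooper [13]. Appendix A gives the proof.

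### B. Calculating the Bound

**Definition 1:** The *index* of queue $i$ at exposure $k$ is
$$I_i(k)=\begin{cases}+\infty,&k<0,\\ \mu_i-k+k\ln(k/\mu_i),&0\le k\le\mu_i,\\ 1-k/\mu_i,&k>\mu_i.\end{cases}$$
For $0\le y\le1$, let $\phi(y)\in[0,1]$ solve $\phi+(1-\phi)\ln(1-\phi)=y$. Put $\phi(y)=1$ for $y\ge1$. The *safety stock* of queue $i$ at level $\ell\ge0$ is $s_i(\ell)=\mu_i\phi(\ell/\mu_i)$. We also write
$$S(\ell)=\sum_is_i(\ell),\qquad\kappa_i(\ell)=\lceil\mu_i-s_i(\ell)\rceil .$$

For $k\le\mu_i$, the index is the Chernoff exponent of the event $A_{i,t}\le k$. The left side of the equation for $\phi$ equals $\sum_{n\ge2}\phi^n/(n(n-1))$. Thus $\phi$ is concave and nondecreasing, $\min\{1,\sqrt y\}\le\phi(y)\le\sqrt{2y}$, and $\phi(y)\sim\sqrt{2y}$ as $y\to0$. The following properties result.

- (P1) $s_i$ is concave, $s_i(\ell)/\ell$ is nonincreasing, and $s_i(\ell)\le\sqrt{2\mu_i\ell}$.
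- (P2) If $\mu_i\le\ell$, then $s_i(\ell)=\mu_i$. Otherwise $s_i(\ell)\ge\sqrt{\mu_i\ell}\ge\ell$. Hence $(1-1/\ell)s_i(\ell)\le\mu_i-\kappa_i(\ell)\le s_i(\ell)$ for $\ell\ge1$.
- (P3) For an integer $k$, $I_i(k)>\ell$ if and only if $k<\kappa_i(\ell)$.

**Definition 2:** For $X>0$ put
$$\Lambda=\ln\frac{X\min\{X,1/\epsilon\}}{D},\qquad\Lambda'=\ln\frac{\max\{X,1/\epsilon\}}{\epsilon D}\ \ge\Lambda .$$
When $\Lambda\ge0$, put
$$\Phi=\sum_is_i(\Lambda)+\sum_i(c_i-1)\,s_i(\Lambda').\tag{4}$$
We call $X$ a *scale* of the system if $X/2\le\Phi\le2X$ and $\Lambda\ge\Lambda_*$. Here $\Lambda_*$ is a sufficiently large constant depending only on $\bar c$ and $\delta$.

Since $\Phi\le\bar cD$, every scale satisfies
$$1\le\sqrt D\le Xe^{-\Lambda/2},\qquad\epsilon D\le Xe^{-\Lambda},\qquad\epsilon\le Ce^{-\Lambda}.\tag{5}$$

*Remark 2:* Let $X_0=\sum_i\min\{\mu_i,\sqrt{\mu_i}\}$. Scales with $\Lambda\to\infty$ exist whenever $X_0/(\sqrt D+\epsilon D)\to\infty$. Indeed, $\Phi\ge X$ eventually holds at $X=X_0$, and $\Phi$ is bounded and continuous in $X$. So $\Phi=X$ for some $X\ge X_0$.

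The next lemma parallels the comparison of lost sales with backorders in inventory theory (see [9]).

**Lemma 2:** In any stationary regime and for $\ell\ge1$,
$$\sum_i[k_{i,t}-\kappa_i(\ell)]^+\le C\sqrt\ell\,e^{\ell}\,E[U_t\mid\mathcal F_t].$$

*Proof:* Write $\kappa_i=\kappa_i(\ell)$. By (1),
$$U_{i,t}\ge[k_{i,t}-A_{i,t}]^+\ge[k_{i,t}-\kappa_i]^+\mathbf 1\{A_{i,t}\le\kappa_i\}.$$
The Poisson limit of the Zubkov–Serov inequality [14] states that, for integers $0\le k\le\mu_i$, the probability $\mathbb P(A_{i,t}\le k)$ is at least the standard normal tail beyond $\sqrt{2I_i(k)}$. By (P2) and (P3), $0\le\kappa_i\le\mu_i$ and $I_i(\kappa_i)\le\ell$. Hence $\mathbb P(A_{i,t}\le\kappa_i)\ge e^{-\ell}/(C\sqrt\ell)$. Finally, $A_{i,t}$ is independent of $\mathcal F_t$. ∎

**Theorem 1:** Under Assumptions 1–3, if $X$ is a scale, then
$$\Delta^*\ge\Big(1-C\,\frac{\ln\Lambda}{\Lambda}\Big)\Phi .$$

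The proof is in Appendix B.

## IV. ASYMPTOTIC OPTIMALITY OF INDEX POLICIES

### A. The Exposure Policy

**Definition 3:** Put $L=\Lambda+\ln\Lambda$ and $L'=\Lambda'+\ln\Lambda'$. A queue $i\in H$ is *urgent* at time $t$ if $I_i(k_{i,t})>L'$. The *exposure policy* serves an urgent queue if there is one. Otherwise it serves a queue of largest index, and we call the grant *ordinary*. Ties go to the smaller exposure and then to the smaller label. The first $D$ grants are arbitrary.

This is an index policy in which urgency is the highest rank. With equal costs it has no tuning parameter. With identical queues it serves the queue of least exposure and needs no knowledge of the arrival rate.

To count its wasted slots, define
$$M_i=\min_{-D\le t<D}A_{i,t},\qquad\Theta_i=[I_i(M_i)]^+,\qquad Y_i(\ell)=[\kappa_i(\ell)-M_i]^+ .$$
These depend only on arrivals in $[-2D,D)$. We have $\Theta_i\le\mu_i$ and $\mu_i-M_i\le s_i(\Theta_i)$. By (P3), $Y_i(\ell)>0$ exactly when $\Theta_i>\ell$.

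**Lemma 3:** The following hold under any policy.

i) Let $\kappa$ be an integer. Among any $D$ consecutive slots of $[-D,D)$, at most $[\kappa-M_i]^+$ are wasted on queue $i$ while its exposure is below $\kappa$.

ii) $\mathbb P(\Theta_i>v)\le C(1+v)e^{-v}$ for $v\ge0$.

iii) $EY_i(\ell)\le E[Y_i(\ell)(\Theta_i/\ell)^2]\le Cs_i(\ell)e^{-\ell}$ for $\ell\ge1$.

**Lemma 4:** If $X$ is a scale, the exposure policy has $\sup_tEB_t^3<\infty$. Each of its stationary regimes satisfies
$$EV\le S(\Lambda)+CX/\sqrt\Lambda .$$

These lemmas are proved in Appendices C and D.

**Theorem 2:** Under Assumptions 1–3, if $X$ is a scale, the price of the exposure policy is at most $(1+C/\sqrt\Lambda)\Phi$. Consequently, along any sequence of systems having scales with $\Lambda\to\infty$, we have $\Delta^*\sim\Phi$ and the exposure policy is asymptotically optimal.

*Proof:* Take a regime whose mean cost equals the cost of the policy, as in Remark 1. By (2) and Lemma 4, it remains to bound the backlog of $H$. Put
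$$R_t=\sum_{i\in H}[\kappa_i(L')-k_{i,t}]^+\le B_{t-D}+D .$$
An urgent queue exists exactly when $R_t>0$. Also $k_{i,t+1}=k_{i,t}+x_{i,t}-a_{i,t-D}-u_{i,t-D}$. Hence
$$R_{t+1}\le[R_t-1]^++\sum_{i\in H}a_{i,t-D}+u_{t-D}.$$
The arrivals here are independent of $(R_t,u_{t-D})$. Squaring and using stationarity gives
$$\delta\,ER_t\le3+E[R_tu_{t-D}]\le3+\epsilon(EV+D).$$
So $ER_t\le CX/\Lambda$ by (5). By (1) and (P2), each $i\in H$ satisfies
$$Eb_{i,t}\le s_i(L')+E[\kappa_i(L')-k_{i,t}]^++EU_{i,t}.$$
Since $EU_t=\epsilon D$, we obtain
$$\sum_i(c_i-1)Eb_{i,t}\le\sum_i(c_i-1)s_i(L')+CX/\Lambda .$$
By (P1), $s_i(L')\le(1+\ln\Lambda/\Lambda)s_i(\Lambda')$. This proves the upper bound, and Theorem 1 gives the rest. ∎

### B. The Greedy Policy

With equal linear costs, the index of [1] is the conditional probability that a queue is nonempty. For general $D$, the *greedy policy* accordingly serves a queue minimizing $\mathbb P(b_{i,t}=0\mid\mathcal F_t)$, with ties broken by label.

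**Theorem 3:** Let all $c_i=1$. For all $N$, $D$ and rates satisfying Assumption 1, the price of the greedy policy is at most
$$S\big(\ln\min\{1/\epsilon,\,18D\}\big).$$
The greedy policy is therefore asymptotically optimal along any sequence having scales with $\Lambda\to\infty$ and $\ln(D/X)=o(\Lambda)$.

The proof is in Appendix E.

## V. APPLICATIONS IN SPECIFIC SCENARIOS

### A. Identical Queues

**Theorem 4:** Let $\lambda_i=\rho/N$ and $c_i=1$, and let $N,D\to\infty$ and $\epsilon\to0$.

i) If $\epsilon^2D/N\to0$, then
$$\Delta^*\sim D\,\phi(N\Lambda_0/D),\qquad\Lambda_0=\ln\min\{N,\epsilon^{-1}\sqrt{N/D}\},$$
and serving the queue of least exposure is asymptotically optimal.

ii) If $\epsilon^2D/N\to\infty$, then $\Delta^*\sim N/(2\epsilon)$, and round robin is asymptotically optimal.

*Proof:* i) We have $\Lambda_0\to\infty$. Take $X=D\phi(N\Lambda_0/D)$. If $D\le N$, then eventually $X=D$, $\Lambda=\ln\min\{D,1/\epsilon\}$ and $\Phi=\rho D$. If $D>N$, then $\sqrt{ND}\le X\le\sqrt{2ND\Lambda_0}$, so $\Lambda_0\le\Lambda\le\Lambda_0+\ln(2\Lambda_0)$. Concavity then gives $\Phi=\rho D\phi(N\Lambda/(\rho D))\sim X$. Theorem 2 applies in both cases.

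ii) Under round robin, a queue observed at its own slots is the chain $Q_t$. At other times its backlog is at most that at its next slot. The cost is thus at most $N\,EQ$.

For the converse we adapt the convexity argument of [11]. In any stationary regime,
$$b_{i,t}\ge\max_{0\le n\le D/N}\ \sum_{s=t-nN}^{t-1}(a_{i,s}-x_{i,s}).$$
The right side is convex in the allocations, which are independent of these arrivals. Choose $i$ uniformly, so that each allocation has mean $1/N$. Let $\Sigma_n$ be a sum of $n$ independent copies of $a_t-1$. Jensen's inequality and Spitzer's identity give
$$EB_t\ge N\,E\max_{0\le n\le D/N}\Sigma_n=N\sum_{1\le n\le D/N}E[\Sigma_n]^+/n .$$
The full series sums to $E[Q-1]^+\sim1/(2\epsilon)$. Since $E[\Sigma_n]^+\le(2/\epsilon)Ee^{\epsilon\Sigma_n/2}\le(2/\epsilon)e^{-n\epsilon^2/4}$, its tail beyond $D/N$ is $o(1/\epsilon)$. Finally, $J_0=o(N/\epsilon)$. ∎

*Example 1 (the speculation threshold):* Let $D\sim\gamma N\ln\min\{N,1/\epsilon\}$ with $\gamma>0$ fixed. Then part i) applies, with $\Lambda_0\sim\ln\min\{N,1/\epsilon\}$, and
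$$\Delta^*/D\to\phi(1/\gamma).$$
For $\gamma\le1$ the limit is one, so no policy improves on request–grant to first order. For $\gamma>1$ it is smaller than one. It is about $0.81$ at $\gamma=2$ and $0.41$ at $\gamma=10$. Since $D/X$ stays bounded, the greedy policy is asymptotically optimal for every $\gamma$.

### B. Unequal Rates and Costs

*Example 2:* Let all $c_i=1$ and put $K=(\sum_i\sqrt{\lambda_i})^2$. Suppose that $K\to\infty$, $\min_i\mu_i/\ln K\to\infty$ and $\epsilon\sqrt{KD}\le1$. For $X=\sqrt{2DK\ln K}$ we have $K\le e^\Lambda\le2K\ln K$. Thus $s_i(\Lambda)\sim\sqrt{2\mu_i\ln K}$ uniformly in $i$, and Theorem 2 gives
$$\Delta^*\sim\sqrt{2DK\ln K}.$$
The traffic split matters only through $\ln(K/\rho)$, which is its Rényi entropy of order $1/2$.

*Example 3:* Fix $N$ and costs that are not all equal. Let the rates converge to positive limits with sum one. Suppose that $D\to\infty$ and $\ell_0=\ln(1/(\epsilon^2D))\to\infty$, and take $X=\sum_i(c_i-1)s_i(\ell_0)$. By (P1) and (P2), $\epsilon X\to0$ and $X/\sqrt D\to\infty$. Hence $\Lambda'=\ell_0$ eventually, $\Lambda=\ln(X^2/D)\to\infty$, and $S(\Lambda)\le\sqrt{2ND\Lambda}=o(X)$. Therefore $\Delta^*\sim X$. If also $\ell_0=o(D)$, this reads
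$$\Delta^*\sim\sqrt{2D\ln\frac1{\epsilon^2D}}\ \sum_i(c_i-1)\sqrt{\lambda_i}.$$

## VI. DISCUSSION AND CONCLUSION

We have determined the price of delayed observation to first order whenever a scale with $\Lambda\to\infty$ exists. The two terms of (4) have distinct meanings. The first is the backlog stranded in the system when a slot is wasted, and it is charged at the lowest holding cost. The second is the surcharge on the safety stock that the costlier queues carry at typical times.

The constants are not optimized and the error bounds decay slowly, so the results are not numerical estimates for small systems. We do not determine the leading constant for a fixed number of equally costly queues, or for identical queues with $D$ of order $N/\epsilon^2$. Non-Poisson arrivals and the convex costs of [1] also remain to be treated.

## APPENDIX - A

*Proof of Lemma 1:* Taking means in $B_{t+1}=B_t-1+u_t+a_t$ gives $Eu_t=\epsilon$. Let $0<z<1$, $w=1-z$ and $\alpha=e^{-\rho w}$. Since $a_t$ is independent of $(B_t,u_t)$,
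$$zEz^{B_t}=\alpha\big(Ez^{B_t}-w\epsilon Ez^V\big),\qquad\text{so}\qquad Ez^{B_t}=\frac{\epsilon w\alpha}{\alpha-z}\,Ez^V .$$
The same computation for the chain $Q_t$, where $V=0$, identifies the first factor as $Ez^Q$. This proves the decomposition.

We have $\alpha-z\ge e^{-w}-1+w\ge w^2/3$. Taking $w=1/(v+1)$ gives
$$\mathbb P(B_t\le v)\le z^{-v}Ez^Q\le3e\epsilon(v+1)\le18\epsilon v .$$
Next, $[Q-1]^+$ has the law of the supremum of the random walk with steps $a_t-1$. Since $\rho(e^\epsilon-1)\le\epsilon$, we have $Ee^{\epsilon(a_t-1)}\le1$. The supermartingale maximal inequality yields $\mathbb P(Q>v)\le e^{-\epsilon\lfloor v\rfloor}\le e^{-\epsilon v/2}$. This implies the first bound in (3). ∎

## APPENDIX - B

Here and in Appendix D, let
$$W=\max_{-2D\le r\le t\le D}\Big|\sum_{s=r}^{t-1}(a_s-\rho)\Big|.$$
Doob's inequality gives $EW^m\le CD^{m/2}$ for $1\le m\le8$. For $r\le t$ in this range,
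$$\Big|B_t-B_r-\sum_{s=r}^{t-1}u_s\Big|\le W+3\epsilon D.\tag{6}$$

*Proof of Theorem 1:* Take a stationary regime of any policy of finite cost, and put $\eta=\ln\Lambda/\Lambda$. Since $J_0-EQ\le C\le C\eta X$, it suffices to bound the last two terms of (2) from below.

*Step 1: the term $EV$.* Let $\ell=\Lambda-3\ln\Lambda$ and $y=(1-1/\ell)S(\ell)$. By (P1), $y\ge(1-C\eta)S(\Lambda)$. By (1) and (P2), $\sum_i(k_{i,t}-\kappa_i(\ell))\ge y-B_{t-D}$. Lemmas 1 and 2 and Jensen's inequality now give
$$E[y-EV-Q]^+\le C\sqrt\ell\,e^\ell\epsilon D\le C\Lambda^{-5/2}X\min\{1,\epsilon X\}.$$
If $y-EV\ge2X/\Lambda$, then (3) with $v=X/\Lambda$ shows that the left side is at least $X\min\{1,\epsilon X\}/(3\Lambda^2)$. This is impossible for large $\Lambda_*$. Hence $EV\ge S(\Lambda)-C\eta X$.

*Step 2: the costlier queues.* If $EV>2X$, then $EV>\Phi$ and we are done. So assume that $EV\le2X$, and let $\ell'=\Lambda'-3\ln\Lambda'$. By (1), $E[b_{i,0}\mid\mathcal F_0]\ge\mu_i-k_{i,0}$. For any event $G\in\mathcal F_0$, Lemma 2 therefore gives
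$$\sum_i(c_i-1)Eb_{i,0}\ge\mathbb P(G)\sum_i(c_i-1)(\mu_i-\kappa_i(\ell'))-C\Lambda'^{-5/2}e^{\Lambda'}E[U_0\mathbf 1_G].$$
By (P1) and (P2), $\mu_i-\kappa_i(\ell')\ge(1-C\eta)s_i(\Lambda')$. It thus suffices to find $G$ with
$$\mathbb P(G)\ge1-C/\Lambda',\qquad e^{\Lambda'}E[U_0\mathbf 1_G]\le CX\Lambda'.\tag{7}$$

If $1/\epsilon\le X\Lambda'$, the sure event works, since $e^{\Lambda'}EU_0=\max\{X,1/\epsilon\}$.

Otherwise $e^{\Lambda'}=1/(\epsilon^2D)$. Put $g=1/(\epsilon\Lambda')>X$ and $G=\{B_{-D}>g\}$. The first part of (7) follows from (3). For the second, split the wasted slots $t\in[-D,0)$ according to $B_t$. The mean number with $B_t>g/2$ is
$$\epsilon D\,\mathbb P(V>g/2)\le4\epsilon DX/g=4X\Lambda'e^{-\Lambda'}.$$
For those with $B_t\le g/2$, apply (6) from $-D$ to the last of them. On $G$ their number is at most $[W+3\epsilon D+1-g/2]^+\le[W-g/4]^+$. Moreover,
$$e^{\Lambda'}E[W-g/4]^+\le Ce^{\Lambda'}D^2/g^3=C\sqrt D\,\Lambda'^3e^{-\Lambda'/2}\le CX .$$
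This proves (7). ∎

## APPENDIX - C

*Proof of Lemma 3:* i) Let $t$ be the last such slot. By (1), $U_{i,t}=k_{i,t}-A_{i,t}\le\kappa-1-M_i$. All the earlier ones are counted in $U_{i,t}$.

ii) We drop the subscript $i$, and may assume that $1\le v<\mu$. Let $s=s(v)$ and $e^{-\theta}=1-s/\mu$. The variables $\zeta_r=\exp(-\theta a_{i,r}+s/D)$ are independent, with mean one and second moment $\exp(s^2/(\mu D))$. If $A_{i,t}<\mu-s$, then
$$\prod_{r=t-D}^{t-1}\zeta_r>e^{s-\theta(\mu-s)}=e^v .$$
Divide the $2D$ values of $t$ into at most $2v+1$ runs of at most $\lceil D/v\rceil$ consecutive values. Within a run, the product splits into a common middle part, a left part and a right part. These use three disjoint sets of variables, and each outer set has at most $D/v$ elements. Read outward from the middle, each outer part is a martingale. By Doob's $L^2$ inequality and (P1), its maximum has mean at most $2\exp(s^2/(2\mu v))\le2e$. Markov's inequality and a union bound give $\mathbb P(\Theta>v)\le4e^2(2v+1)e^{-v}$.

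iii) If $Y(\ell)>0$, then $\mu\ge\Theta>\ell$, so $s(\ell)\ge\ell$. By (P1),
$$Y(\ell)\le s(\Theta)-s(\ell)+1\le s(\ell)(\Theta-\ell+1)/\ell .$$
Sum over the events $\ell+n<\Theta\le\ell+n+1$ and use ii):
$$E[Y(\ell)(\Theta/\ell)^2]\le C\frac{s(\ell)}\ell\sum_{n\ge0}(n+2)^3(1+\ell+n)e^{-\ell-n}\le Cs(\ell)e^{-\ell}.\qquad∎$$

## APPENDIX - D

*Proof of Lemma 4:* Write $\bar X=\max\{X,1/\epsilon\}$ and $Y'=\sum_iY_i(L')$. By Lemma 3, at most $Y'$ urgent grants are wasted in $[0,D)$. By Lemma 3 and (P1),
$$EY'\le CS(L')e^{-L'}\le C\,\frac{\epsilon DX}{\bar X\Lambda}\le\frac{\epsilon D}2.\tag{8}$$

*Step 1: stability.* Consider the system started empty. Suppose that an ordinary grant is wasted at a time $s\ge D$. By (1) the served queue has nonnegative exposure, so all indices are finite. Thus all exposures are nonnegative, and $B_{s-D}\le D$.

Fix $t$, and let $r\le t$ be the last time with $B_r\le D$. At most $D+1$ ordinary or initial grants are wasted in $[r,t)$. Let $Y'_n$ be the shift of $Y'$ to the block $[nD,(n+1)D)$, for $n\ge2$. Then
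$$B_t\le CD+\sum_{s=r}^{t-1}(a_s-1)+\sum_nY'_n ,$$
where the last sum is over the blocks contained in $[r,t)$. The $Y'_n$ are bounded and 2-dependent. For each fixed $r$, the two sums have total mean at most $-\epsilon(t-r)/2$, by (8). Chernoff bounds and a union bound over $r$ give an exponential tail for $B_t$, uniformly in $t$. We now pass to a stationary regime.

*Step 2: pathwise bounds.* By (1), some queue has $k_{j,t}\le\mu_j/\rho$, and hence index at least $1-1/\rho$. The served queue $i$ therefore always has $k_{i,t}\le\mu_i/\rho$. By Lemma 3 i), for $0\le t<D$,
$$U_{j,t}\le Z_j:=\epsilon\mu_j/\rho+1+\sqrt{2\mu_j\Theta_j}.$$
Put $Z=\sum_{j:\mu_j>L}Z_j$ and $\xi=W+|Z-EZ|$. Note that $Y'\le\sum_iY_i(L)\le Z$. The $Z_j$ are independent. Lemma 3 ii), (P2) and the Marcinkiewicz–Zygmund inequality give
$$EZ\le\epsilon D+\frac{CS(L)}{\sqrt L}\le\frac{CX}{\sqrt\Lambda},\qquad E\xi^m\le CD^{m/2}\quad(1\le m\le8).\tag{9}$$

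Suppose that an ordinary grant to queue $i$ is wasted at $t\in[0,D)$. Let $\ell=\max\{L,I_i(k_{i,t})\}$. By (1), $k_{i,t}\ge M_i$, so $\ell\le\max\{L,\Theta_i\}$. Every index is at most $\ell$, so $k_{j,t}\ge\mu_j-s_j(\ell)\ge0$ for all $j$.

If $\mu_j>L$, then (1) gives $b_{j,t}\le s_j(\ell)+A_{j,t}-\mu_j+Z_j$. If $\mu_j\le L$, we use instead that $k_{j,t}\ge0$. All packets reported at $t-D$ have then left, so $b_{j,t}\le A_{j,t}=s_j(\ell)+A_{j,t}-\mu_j$. Summing over $j$,
$$B_t\le S(\ell)+EZ+\xi.\tag{10}$$

Divide the wasted slots of $[0,D)$ into three types:

1. ordinary grants with index at most $L$;
2. ordinary grants with index above $L$;
3. urgent grants.

By (6) and (10), at most $C(X+\xi)$ slots of $[0,D)$ are wasted up to the last one of type 1. Types 2 and 3 together number at most $\sum_iY_i(L)\le Z$. Hence
$$\sum_{t=0}^{D-1}u_t\le C(X+\xi).\tag{11}$$

*Step 3: small backlogs are rare.* Let $F\ge0$ and $\Gamma\ge X+\xi$ be functions of the arrivals in $[-2D,D)$. They are independent of $B_{-2D}$. If $B_t\le C\Gamma$ for some $t\in[0,D)$, then (6) gives $B_{-2D}\le C\Gamma$ with a larger constant. By (3), this has conditional probability at most $C\min\{1,\epsilon X\}\Gamma/X$. Therefore
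$$\frac1{\epsilon D}E\Big[F\,\mathbf 1\big\{\min_{0\le t<D}B_t\le C\Gamma\big\}\Big]\le\frac{Ce^\Lambda}{X^2}E[F\Gamma].\tag{12}$$
Recall from (5) that $e^\Lambda/X^2\le1/D$.

*Step 4: the mean of $V$.* Put $y=S(L)+EZ+X/\Lambda$. By stationarity,
$$EV\le y+\frac1{\epsilon D}E\sum_{t=0}^{D-1}u_t[B_t-y]^+ .$$
We bound the contribution of each type to the last term.

For type 1, (10) gives $[B_t-y]^+\le[\xi-X/\Lambda]^+$. Use (11), and apply (12) with $\Gamma=X+\xi$. The contribution is at most
$$\frac CD\,E\big[(X+\xi)^2[\xi-X/\Lambda]^+\big]\le\frac{C\Lambda^2}DE\xi^3\le C\Lambda^2\sqrt D\le\frac{CX}\Lambda .$$

For type 2, there are at most $Y_i(L)$ such slots on queue $i$. By (10) and (P1), each has $B_t\le C\Gamma_i$, where $\Gamma_i=X\max\{1,\Theta_i/L\}+\xi$. When $Y_i(L)>0$,
$$\Gamma_i^2\le CX^2(\Theta_i/L)^2+C\xi^2\mathbf 1\{\xi>X\}.$$
Also $Z\le C\xi$ when $\xi>X$. By (12) and Lemma 3 iii), the contribution is at most
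$$\frac{Ce^\Lambda}{X^2}\sum_iE[Y_i(L)\Gamma_i^2]\le Ce^{\Lambda-L}S(L)+\frac CDE\xi^3\le\frac{CX}\Lambda .$$

For type 3, let $\bar\xi$ be the sum of $\xi$ and its time shifts by $-D$ and $-2D$. Applying (11) to three consecutive blocks and using (6) gives $B_t\le B_{-2D}+C(X+\bar\xi)$ on $[0,D)$. The variable $Y'$ is independent of $B_{-2D}$, and $EB_{-2D}\le\bar X+EV$. By (9) and the Cauchy–Schwarz inequality,
$$E[Y'\bar\xi]\le\bar X\,EY'+\frac{E[Z\bar\xi^4]}{\bar X^3}\le\bar X\,EY'+\frac{CXD^2}{\bar X^3}.$$
Here $D^2/\bar X^3\le\epsilon D^2/X^2\le\epsilon De^{-\Lambda}$. By (8), the contribution is at most $C(X+EV)/\Lambda$.

Altogether $(1-C/\Lambda)EV\le y+CX/\Lambda$, where $EV$ is finite by Step 1. By (P1) and (9), $y\le S(\Lambda)+CX/\sqrt\Lambda$. The lemma follows. ∎

## APPENDIX - E

*Proof of Theorem 3:* Let $q_j=\mathbb P(b_{j,t}=0\mid\mathcal F_t)$, $q=\min_jq_j$ and $m_j=E[b_{j,t}\mid\mathcal F_t]$. If $q>0$, then (1) shows that all exposures are nonnegative and $B_{t-D}\le D$. Step 1 of Appendix D, without urgent grants, therefore gives $\sup_tEB_t^3<\infty$. By Remark 1 and (2), it suffices to bound $EV$.

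Let $a$ be Poisson with mean $\lambda$, let $f$ have increments in $[0,1]$, and let $\theta>0$. Write $a-\lambda=g+h$, where $g=f(a)-Ef(a)$. Both $g$ and $h$ are centered nondecreasing functions of $a$, so $E[he^{-\theta g}]\le0$. Since $e^{-\theta(g+h)}\ge e^{-\theta g}(1-\theta h)$,
$$Ee^{-\theta g}\le Ee^{-\theta(a-\lambda)}=\exp\{\lambda(e^{-\theta}-1+\theta)\}.$$

Given $\mathcal F_t$, the backlog $b_{j,t}$ is a function of the $D$ unreported arrival counts of queue $j$, with increments in $[0,1]$ in each. Revealing these counts one at a time gives
$$q_j\le E[e^{-\theta b_{j,t}}\mid\mathcal F_t]\le\exp\{-\theta m_j+\mu_j(e^{-\theta}-1+\theta)\}.$$
If $q_j>0$, minimizing over $\theta$ shows that $m_j\le\mu_j$ and $I_j(\mu_j-m_j)\le\ln(1/q_j)$. That is, $m_j\le s_j(\ln(1/q_j))$.

The backlogs are independent given $\mathcal F_t$, so $E[B_tu_t\mid\mathcal F_t]\le qS(\ln(1/q))$, read as zero when $q=0$. Also $Eq=\epsilon$. Apply Jensen's inequality to the concave function $S(\ln\,\cdot\,)$ under the probability with density $q/\epsilon$. Together with (3), this gives
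$$EV\le S\Big(\ln\frac{\mathbb P(q>0)}\epsilon\Big)\le S\big(\ln\min\{1/\epsilon,18D\}\big).$$

For a scale $X$ we have $\min\{1/\epsilon,18D\}\le Ce^\Lambda(D/X)^2$. The last assertion now follows from (P1) and Theorem 1. ∎
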